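\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\T{\mathrm{\scriptscriptstyle T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\um}{\underline{m}}
\newcommand{\supp}{\mathrm{Supp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\title{Covariance shrinkage for multi-response regression:\\ a short proof of the limiting loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Bayes method of Chakraborty and Xue for combining regressions across tissues rests on an almost sure limit for the loss of a rotation invariant covariance estimator. Their proof imports the eigenvector theorem of Ledoit and P\'ech\'e. We give a short proof that uses only classical facts about eigenvalues. The eigenvector weights in the loss appear in the derivative of a convex eigenvalue statistic, so their limit is found by differentiating the Marchenko--Pastur equation, with no further probabilistic estimate. The proof covers $p<n$ and $p>n$ together. It also gives the exact condition on outlying eigenvalues that the original statement leaves implicit. A separate argument proves consistency of the estimated shrinkage rule for every bandwidth exponent below $1/2$, in place of $2/5$.
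\end{abstract}

\section{Introduction}

In tissue-wide association studies, the expression of a gene in many tissues is regressed on one set of genetic markers. \citet{cx} pool these regressions by linear shrinkage. As \citet{em} observed, the accuracy of such a rule is governed by the error in an inverse covariance matrix, measured in the relative savings loss. The main theorem of Chakraborty and Xue, their Theorem 3.6, gives the almost sure limit of this loss for rotation invariant estimators. Their optimal shrinkage rule is the minimizer of the limit.

The difficulty is that the loss depends on the sample eigenvectors. Chakraborty and Xue take the limits of the eigenvector terms from \citet{lp} and \citet{lw18}. Ledoit and P\'ech\'e obtain them by repeating the proof of the Marchenko--Pastur law with a weight inserted. This takes leave-one-out resolvents, sixth moments of quadratic forms, a recursion over polynomial weights and an approximation step. A shorter argument is due to \citet{bg}, who uses Stein's formula and concentration of measure. It is written for Gaussian data, the weight $\Sigma$ and convergence in probability, whereas the theorem needs non-Gaussian data, the weights $\Sigma^{-1}$ and $\Sigma^{-2}$, and almost sure convergence. \citet{sd} allow general weights under eight moments, by means of averaging bounds for leave-one-out quadratic forms.

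A second line of work obtains weighted quantities by differentiation. \citet{dob} differentiates the Marchenko--Pastur map in the population spectrum, \citet{hmrt} differentiate a perturbed resolvent to compute ridge risks, and \citet{sed} writes the overlap of a spiked eigenvector as the derivative of its eigenvalue. Closest to us, \citet{llw} derive a central limit theorem for weighted resolvent traces by differentiating a perturbed log determinant. They control the finite differences by a moment bound, and they quote the almost sure limit from Ledoit and P\'ech\'e.

In this paper, we obtain the almost sure limit itself by differentiation. We perturb the population covariance so that the $n\times n$ Gram matrix moves along a straight line. The trace of its resolvent is then convex in the perturbation, and its limit is the unknown in the Marchenko--Pastur equation. Convergence of convex functions passes to their derivatives, a device known in statistical mechanics as Griffiths' lemma. This replaces all the estimates listed above. The complete proof of the main theorem consists of Lemma \ref{lem:weights} and Section \ref{sec:proof}.

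Section \ref{sec:loss} recalls how the loss arises. Section \ref{sec:cov} proves the lemma and states the results, including consistency of the estimated rule, and Section \ref{sec:disc} discusses their scope. The remaining proofs are in the supplementary material at the end.

\section{From linear shrinkage to a covariance loss}\label{sec:loss}

Let the rows of the $n\times p$ matrix $Z_n$ be standardized least squares estimates from $n$ sources, with marginal covariance $\Sigma_n$, and put $S_n=n^{-1}Z_n^\T Z_n$. Under a centered Gaussian prior, the standardized coefficients have posterior mean $Z_n(\I-\Sigma_n^{-1})$. Substituting an estimate $\widetilde\Sigma_n$ causes a squared Frobenius error of $np\,\mathbf L_{1,n}$, where
\[
\mathbf L_{m,n}=p^{-1}\tr[(\Sigma_n^{-1}-\widetilde\Sigma_n^{-1})^2S_n^m],\qquad m=0,1,2,\dots.
\]
From here on the data need not be Gaussian.

Write $S_n=\sum_j\lambda_{n,j}u_{n,j}u_{n,j}^\T$, with eigenvalues in non-decreasing order. We study the estimators $\widetilde\Sigma_n=\sum_j\delta_n(\lambda_{n,j})u_{n,j}u_{n,j}^\T$, where the positive function $\delta_n$ may be random. For an integer $l$, let $\Phi_n^{(-l)}$ be the measure that puts mass $p^{-1}u_{n,j}^\T\Sigma_n^{-l}u_{n,j}$ at $\lambda_{n,j}$, for $j=1,\dots,p$. Thus $F_n=\Phi_n^{(0)}$ is the empirical spectral distribution of $S_n$. Expanding the square gives
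\begin{equation}\label{eq:loss}
\mathbf L_{m,n}=\int x^m\,d\Phi_n^{(-2)}-2\int\frac{x^m}{\delta_n(x)}\,d\Phi_n^{(-1)}+\int\frac{x^m}{\delta_n^2(x)}\,dF_n .
\end{equation}

\section{Optimal covariance shrinkage}\label{sec:cov}

Items 3.1--3.8 are numbered as their counterparts in \citet{cx}. Our assumptions are implied by theirs.

\begin{assumption}[Dimension]\label{a:dim}
$c_n=p/n\to c$, where $0<c<1$ or $1<c<\infty$.
\end{assumption}

\begin{assumption}[Population]\label{a:pop}
The matrices $\Sigma_n$ are nonrandom and symmetric. For large $n$ their eigenvalues lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. Their empirical spectral distributions $H_n$ have a weak limit $H$.
\end{assumption}

\begin{assumption}[Data]\label{a:data}
$Z_n=W_n\Sigma_n^{1/2}$, where the entries of $W_n$ are independent copies of a centered real variable with unit variance and finite twelfth moment.
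\end{assumption}

For a finite measure $G$, let $m_G(z)=\int(x-z)^{-1}dG(x)$. We use three classical facts, none of which concerns eigenvectors. The first two are needed to state the theorem, and the third allows us to integrate $x^m$.

\begin{itemize}
\item[(F1)] \citep{s95}. Under Assumptions \ref{a:dim}--\ref{a:data}, almost surely, $F_n$ converges weakly to a nonrandom distribution $F$, and the empirical spectral distribution of $n^{-1}W_n\Sigma_nW_n^\T$ converges weakly to $\underline F=(1-c)\mathbf 1_{[0,\infty)}+cF$. The transform $\um(z)=m_{\underline F}(z)=cm_F(z)-(1-c)/z$ satisfies
\begin{equation}\label{eq:mp}
z=-\frac1{\um(z)}+c\int\frac{\gamma}{1+\gamma\um(z)}\,dH(\gamma)
\end{equation}
on the upper half-plane $\mathbb C^+$, and by continuity for $z<0$.
\item[(F2)] \citep{sc}. The function $m_F$ extends continuously from $\mathbb C^+$ to $(0,\infty)$, with boundary values $\breve m_F$. On $(0,\infty)$ the density of $F$ is $\pi^{-1}\im\breve m_F$, and $F(\{0\})=\max(0,1-1/c)$.
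\item[(F3)] \citep{ybk}. Almost surely, $\limsup_n\|S_n\|\le\gamma_+(1+\sqrt c)^2$.\footnote{In that paper the $W_n$ are corners of one infinite array. For any other coupling, truncate the entries at $n^{1/3}$. By the twelfth moment and Borel--Cantelli, this changes finitely many $W_n$. After recentering, the summable tail bound for the largest eigenvalue in \citet[Theorem 5.9]{bs10} applies.}
\end{itemize}

\begin{assumption}[Limiting shrinkage function]\label{a:shrink}
Write $\supp(F)\setminus\{0\}=\bigcup_{k=1}^K[a_k,b_k]$. There are a constant $M>0$ and a nonrandom continuous function $\delta$ on $\supp(F)$ such that, almost surely, $\delta_n\ge M$ on $\supp(F)$ for large $n$, and $\delta_n\to\delta$ uniformly on $J_\varepsilon=\bigcup_k[a_k+\varepsilon,b_k-\varepsilon]$ for each small $\varepsilon>0$.
\end{assumption}

The next lemma supplies all that we need about eigenvectors. Its conclusion is due to \citet{lp}; we deduce it from (F1) alone.

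\begin{lemma}\label{lem:weights}
Let Assumptions \ref{a:dim}--\ref{a:data} hold and let $l$ be an integer. Almost surely, $\Phi_n^{(-l)}$ converges weakly to the nonrandom measure $\Phi^{(-l)}$ on $[0,\infty)$ determined by
\begin{equation}\label{eq:weights}
\int\frac{s}{x+s}\,d\Phi^{(-l)}(x)=\int\frac{\gamma^{-l}}{1+\gamma\um(-s)}\,dH(\gamma),\qquad s>0.
\end{equation}
\end{lemma}

\begin{proof}
For $t$ in a small interval around $0$, the matrices $\Sigma_n+t\Sigma_n^{1-l}$ also satisfy Assumption \ref{a:pop}. Their limiting spectrum is the image of $H$ under $\gamma\mapsto\gamma_t=\gamma+t\gamma^{1-l}$. Put
\[
v_n(s,t)=n^{-1}\tr\big[\{n^{-1}W_n(\Sigma_n+t\Sigma_n^{1-l})W_n^\T+s\I\}^{-1}\big].
\]
By (F1), almost surely $v_n(s,t)\to v(s,t)$ for all $s>0$ and all rational $t$ in the interval, where $v>0$ solves
\[
sv+c\int\frac{\gamma_tv}{1+\gamma_tv}\,dH(\gamma)=1 .
\]
The left side has a positive derivative $D$ in $v$, so the solution is unique and smooth in $(s,t)$. At $t=0$ we have $v=\um(-s)$, $D\,\partial_sv=-v$ and $D\,\partial_tv=-cv\int\gamma^{1-l}(1+\gamma v)^{-2}dH$. Eliminating $D$,
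\begin{equation}\label{eq:dlimit}
\partial_tv(s,0)=-c\,\frac{d}{ds}\int\frac{\gamma^{-l}}{1+\gamma\um(-s)}\,dH(\gamma).
\end{equation}
For finite $n$, the identity $n^{-1}Z_n^\T(n^{-1}Z_nZ_n^\T+s\I)^{-2}Z_n=S_n(S_n+s\I)^{-2}$ gives
\begin{equation}\label{eq:dsample}
\partial_tv_n(s,0)=-n^{-1}\tr[\Sigma_n^{-l}S_n(S_n+s\I)^{-2}]=-c_n\int\frac{x}{(x+s)^2}\,d\Phi_n^{(-l)}(x).
\end{equation}
The trace of the inverse is convex on positive definite matrices. Hence $v_n$ is convex in $t$, and for small rational $t>0$,
\[
\frac{v_n(s,0)-v_n(s,-t)}{t}\le\partial_tv_n(s,0)\le\frac{v_n(s,t)-v_n(s,0)}{t}.
\]
Letting $n\to\infty$ and then $t\downarrow0$ shows that \eqref{eq:dsample} converges to \eqref{eq:dlimit}.

The measures $\Phi_n^{(-l)}$ are tight, being at most a constant times $F_n$. Let $\Phi^{(-l)}$ be any subsequential limit; its total mass is $\int\gamma^{-l}dH$. Since $x/(x+s)^2=\partial_s\{s/(x+s)\}$, we have shown that the two sides of \eqref{eq:weights} have the same derivative in $s$. Both tend to $\int\gamma^{-l}dH$ as $s\to\infty$, so they are equal. A finite measure on $[0,\infty)$ is determined by its Stieltjes transform on the negative axis, so the whole sequence converges.
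\end{proof}

By analytic continuation, \eqref{eq:weights} says that $\Phi^{(-l)}$ has Stieltjes transform
\[
\Theta^{(-l)}(z)=\int\{\gamma[1-c-czm_F(z)]-z\}^{-1}\gamma^{-l}\,dH(\gamma).
\]
This is the form used by Chakraborty and Xue. Their display has $c^{-1}$ for $c$, a misprint that the case $l=0$ reveals. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:dim}--\ref{a:shrink} hold with $c<1$, and let $m\ge0$ be an integer. Define
\begin{align}
\mathbf L_m&=\int x^m\,d\Phi^{(-2)}-2\int\frac{x^m}{\delta(x)}\,\phi^{(-1)}(x)\,dF+\int\frac{x^m}{\delta^2(x)}\,dF,\label{eq:limit}\\
\phi^{(-1)}(x)&=\frac{1-c-2cx\re[\breve m_F(x)]}{x},\qquad x>0,\notag
\end{align}
and let $R_n=\int_{\{\delta_n<M\}}x^m\delta_n^{-2}(x)\,dF_n$. Then, almost surely,
\[
\mathbf L_{m,n}=\mathbf L_m+\{1+o(1)\}R_n+o(1).
\]
Thus $\mathbf L_{m,n}\to\mathbf L_m$ if and only if $R_n\to0$. In particular, $\mathbf L_{m,n}\to\mathbf L_m$ almost surely when the bound $\delta_n\ge M$ holds at the sample eigenvalues for large $n$.
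\end{theorem}

The proof is in Section \ref{sec:proof}. Chakraborty and Xue assume $\delta_n\ge M$ on a neighborhood of $\supp(F)$. Their proof treats all sample eigenvalues as lying in that neighborhood, in which case $R_n=0$. Example \ref{ex:spike} below shows that some condition on $R_n$ is unavoidable. Since ours is necessary and sufficient, Theorem \ref{thm:main} gives their conclusion in every case in which it is true.

\begin{corollary}\label{cor:oracle}
The function $\delta^*=1/\phi^{(-1)}$ minimizes $\mathbf L_m$. At every positive point of $\supp(F)$, its value lies in $[\gamma_-,\gamma_+]$.
\end{corollary}

The minimizer is estimated by the smoothed Stein shrinker of \citet{lw22}.

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{a:dim}--\ref{a:data} hold with $c<1$. Let $h_n>0$ satisfy $h_n\to0$ and $nh_n^2\to\infty$, and put
\[
\delta_n^*(x)=\frac{x}{1-c_n+2c_ng_n^*(1/x)},\qquad
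g_n^*(y)=\frac1p\sum_{j=1}^p\lambda_{n,j}^{-1}\frac{\lambda_{n,j}^{-1}-y}{(\lambda_{n,j}^{-1}-y)^2+h_n^2\lambda_{n,j}^{-2}},
\]
where a term with $\lambda_{n,j}=0$ is defined by continuity. Then $\delta_n^*(x)\to\delta^*(x)$ in probability at every positive $x\in\supp(F)$.
\end{theorem}

Chakraborty and Xue take this result from \citet{lw22} for $h_n\sim Cn^{-\alpha}$ with $0<\alpha<2/5$; see \citet{jpsz} for earlier work on such kernel estimators. Section \ref{sec:cons} gives a direct proof, on which Theorem \ref{thm:main} does not depend.

\begin{example}\label{ex:spike}
Take $c<1$ and $\Sigma_n=\mathrm{diag}(9,1,\dots,1)$, so that $\supp(F)\subset(0,4)$. Let $\delta_n=1$ on $[0,5]$ and $\delta_n=1/p$ on $(5,\infty)$. All four assumptions hold, also in their original form, with $\delta=1$ and $\mathbf L_m=0$. However, $\lambda_{n,p}\ge(S_n)_{11}\to9$. Hence $R_n\ge p$ for large $n$, and $\mathbf L_{m,n}\to\infty$.
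\end{example}

\subsection{The case $p>n$}

When $c>1$, the distribution $F$ has an atom at $0$, and we add the point $0$ to the sets $J_\varepsilon$ in Assumption \ref{a:shrink}. This is no restriction if $m\ge1$, since $\delta_n(0)$ and $\delta(0)$ then enter neither \eqref{eq:loss} nor \eqref{eq:limit} and may be set equal to $M$. Define
\begin{equation}\label{eq:zero}
\phi^{(-1)}(0)=\frac{c}{c-1}\int\gamma^{-1}\,dH(\gamma)-\int x^{-1}\,d\underline F(x).
\end{equation}

\begin{theorem}\label{thm:large}
For $c>1$, Theorem \ref{thm:main} and Corollary \ref{cor:oracle} hold with the atom included in the integrals. Theorem \ref{thm:cons} holds for $\delta_n^*(x)=x/\{c_n-1+2g_n^*(1/x)\}$, where $g_n^*$ now averages over the $n$ largest eigenvalues.
\end{theorem}

This covers Theorem 3.10, Corollary 3.11 and Theorem 3.12 of \citet{cx}. The proofs below treat both ranges of $c$ at once.

\section{Discussion}\label{sec:disc}

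The limiting loss is a deterministic consequence of the Marchenko--Pastur law for nearby populations and a bound on the largest eigenvalue. The twelfth moment therefore plays little part. Lemma \ref{lem:weights} needs only a finite variance, since (F1) does. Theorem \ref{thm:main} needs four moments when the $W_n$ come from one array, and the proof of Theorem \ref{thm:cons} uses eight.

The convexity argument gives no rate of convergence, so it does not replace quantitative results such as those of \citet{sd} or the local laws of \citet{ky}. Theorem \ref{thm:cons} is pointwise, as is the original. We have not studied the data-driven bandwidth or the risk estimate on which it is based.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{SUPPLEMENTARY MATERIAL}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:oracle}}\label{sec:proof}

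We allow both $c<1$ and $c>1$, and work on the event where Lemma \ref{lem:weights}, (F3) and Assumption \ref{a:shrink} apply. All measures are then carried by one bounded interval $[0,\Lambda]$. By definition,
\begin{equation}\label{eq:dom}
\gamma_+^{-1}F_n\le\Phi_n^{(-1)}\le\gamma_-^{-1}F_n
\end{equation}
as measures, and the same bounds hold in the limit.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first identify $\Phi^{(-1)}$. Subtract \eqref{eq:weights} with $l=1$ from the total mass $\int\gamma^{-1}dH$, and then use \eqref{eq:weights} with $l=0$:
\begin{equation}\label{eq:product}
\int\frac{x}{x+s}\,d\Phi^{(-1)}(x)=\int\frac{\um(-s)}{1+\gamma\um(-s)}\,dH(\gamma)=s\,m_F(-s)\,\um(-s).
\end{equation}
So $x\,d\Phi^{(-1)}(x)$ has Stieltjes transform $-zm_F\um=(1-c)m_F-czm_F^2$. By (F2) and Stieltjes inversion, its density on $(0,\infty)$ is
\[
\{1-c-2cx\re\breve m_F(x)\}\,\pi^{-1}\im\breve m_F(x)=x\,\phi^{(-1)}(x)F'(x).
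\]
If $c<1$, then $\Phi^{(-1)}$ has no atom at $0$, by \eqref{eq:dom}. If $c>1$, letting $s\downarrow0$ in \eqref{eq:product} gives
\[
\int\gamma^{-1}dH-\Phi^{(-1)}(\{0\})=(1-1/c)\int x^{-1}d\underline F,
\]
in agreement with \eqref{eq:zero}. In both cases $d\Phi^{(-1)}=\phi^{(-1)}dF$.

Now extend $\delta$ to a continuous function on $[0,\Lambda]$ with $\delta\ge M$. By Lemma \ref{lem:weights}, the right side of \eqref{eq:loss} with $\delta$ in place of $\delta_n$ converges to $\mathbf L_m$. It remains to measure the effect of this replacement.

Put $E_n=\{\delta_n<M\}$ and $d_n=\mathbf 1_{E_n^c}/\delta_n$, so that $0\le d_n\le1/M$. For each small $\varepsilon$, the set $E_n$ is eventually disjoint from $J_\varepsilon$, and $d_n\to1/\delta$ uniformly on $J_\varepsilon$. Also $\liminf_nF_n(J_\varepsilon)\ge F(J_\varepsilon)$, because $F$ has no positive atoms and $F_n(\{0\})\ge1-n/p$. As $F(J_\varepsilon)\to1$ when $\varepsilon\downarrow0$, we get
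\[
F_n(E_n)\to0,\qquad\int|d_n-1/\delta|\,dF_n\to0 .
\]
In view of \eqref{eq:dom}, the right side of \eqref{eq:loss} with $d_n$ in place of $1/\delta_n$ also converges to $\mathbf L_m$. What is left of $\mathbf L_{m,n}$ is $R_n-2\int_{E_n}x^m\delta_n^{-1}d\Phi_n^{(-1)}$. By \eqref{eq:dom} and Cauchy--Schwarz, the last integral is at most $\gamma_-^{-1}\{\Lambda^mF_n(E_n)R_n\}^{1/2}=o(1+R_n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Up to a term free of $\delta$, the limit \eqref{eq:limit} equals $\int x^m(1/\delta-\phi^{(-1)})^2dF$. By \eqref{eq:dom}, $\gamma_+^{-1}\le\phi^{(-1)}\le\gamma_-^{-1}$ holds $F$-almost everywhere, and by continuity at every positive point of $\supp(F)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cons}}\label{sec:cons}

Fix $x>0$ and put $z_n=x+ixh_n$. Let $\um_n(z)=c_nm_{F_n}(z)-(1-c_n)/z$ be the Stieltjes transform of the spectrum of $n^{-1}Z_nZ_n^\T$. The term of $g_n^*(1/x)$ that belongs to an eigenvalue $\lambda$ equals $-x\re(\lambda-z_n)^{-1}$. Hence
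\[
\frac{x}{\delta_n^*(x)}=\begin{cases}1-c_n-2c_nx\re m_{F_n}(z_n),&p<n,\\ c_n-1-2x\re\um_n(z_n),&p>n.\end{cases}
\]
Both expressions tend to $x\phi^{(-1)}(x)$, which is positive for $x\in\supp(F)$, once we show that
\begin{equation}\label{eq:goal}
\um_n(z_n)\to\breve m_{\underline F}(x)=c\breve m_F(x)-(1-c)/x\quad\text{in probability}.
\end{equation}

In the variable $w=-1/\um$, equation \eqref{eq:mp} reads $w=z+c\int\gamma w/(\gamma-w)\,dH$. Our first lemma shows that it is stable under errors that are small relative to $\im w$, even at the edges of the support. The use of Cauchy--Schwarz follows \citet{sc} and \citet{biane}. The passage from uniqueness to convergence is modeled on the continuity of Denjoy--Wolff points; see \citet{bbh}.

\begin{lemma}\label{lem:stable}
Let $c_n\to c$, and let $H_n$ be any distributions on $[\gamma_-,\gamma_+]$ with weak limit $H$. For $w_n\in\mathbb C^+$ put $\rho_n^2=c_n\int\gamma^2|\gamma-w_n|^{-2}dH_n$. If
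\begin{equation}\label{eq:approx}
w_n-z_n-c_n\int\frac{\gamma w_n}{\gamma-w_n}\,dH_n=o(1)\,(1+\rho_n)\im w_n,
\end{equation}
then $w_n$ has a finite limit $w$, and $w\,\breve m_{\underline F}(x)=-1$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:approx} has imaginary part $(1-\rho_n^2)\im w_n-\im z_n$, so $\rho_n\le1+o(1)$. Since $\gamma w/(\gamma-w)=\gamma^2/(\gamma-w)-\gamma$, the integral in \eqref{eq:approx} is bounded, by Cauchy--Schwarz. Thus $|w_n|\le O(1)+o(|w_n|)$, and $w_n$ is bounded.

Let $w_n\to w$ along a subsequence. Take random variables $\xi_n\sim H_n$ that converge almost surely to $\xi\sim H$. The variables $\xi_n/(\xi_n-w_n)$ are bounded in $L^2$, hence uniformly integrable, and Fatou's lemma shows that $\xi\ne w$ almost surely. Passing to the limit,
\begin{equation}\label{eq:root}
\im w\ge0,\qquad c\int\frac{\gamma^2}{|\gamma-w|^2}\,dH\le1,\qquad w=x+c\int\frac{\gamma w}{\gamma-w}\,dH .
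\end{equation}
Suppose that $w\ne w'$ both satisfy \eqref{eq:root}, and put $f=\gamma/(\gamma-w)$ and $g=\gamma/(\gamma-w')$. Subtracting the two equations gives $c\int fg\,dH=1$, so $c\int|f-\bar g|^2dH\le0$. Then $w=\overline{w'}$, which forces both to be real and equal, a contradiction.

Hence all sequences that satisfy the hypotheses have the same finite limit. One of them is $w_n=-1/\um(z_n)$, with $c_n=c$ and $H_n=H$. This identifies the limit.
\end{proof}

We next produce an approximate solution by removing one row, in the manner of \citet{bs98}. Drop the subscript $n$ from matrices and write $\tau=n^{-1}\tr$. Let $\sqrt n\,r^\T$ be the first row of $Z$, and let $S_1=S-rr^\T$. For $z=x+i\eta$ with $0<\eta\le1$, define
\begin{gather*}
G=(S-z\I)^{-1},\qquad G_1=(S_1-z\I)^{-1},\qquad q=r^\T G_1r,\qquad\mu=\E q=\E\tau(\Sigma G_1),\\
w=z(1+\mu),\qquad\kappa=\im w/\eta,\qquad A=\Sigma(\Sigma-w\I)^{-1},\qquad\rho^2=\tau(AA^*).
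\end{gather*}
Since $\im\{z/(\lambda-z)\}=\eta\lambda/|\lambda-z|^2$, we have
\begin{equation}\label{eq:kappa}
\kappa=1+\E\tau(\Sigma S_1G_1G_1^*)\ge1 .
\end{equation}
The resolvent identity and the bound $|1+q|\ge\im q=\eta\|G_1r\|^2$ give, for any matrix $P$,
\begin{equation}\label{eq:rank}
G_1r=(1+q)Gr,\qquad G_1-G=G_1rr^\T G,\qquad|\tr P(G_1-G)|\le\|P\|/\eta .
\end{equation}
We also use two standard inequalities. For nonrandom $P$ and $k=2,4$,
\begin{equation}\label{eq:quad}
\E|r^\T Pr-\tau(\Sigma P)|^k\le C\{\tau(PP^*)/n\}^{k/2}
\end{equation}
\citep[Lemma 2.7]{bs98}. If $Y$ is a symmetric function of the rows and $Y_1$ does not involve the first row, then $\Var Y\le n\E|Y-Y_1|^2$ \citep{es}.

\begin{lemma}\label{lem:row}
For each $\varepsilon>0$ there is a constant $C$, independent of $n$ and $\eta$, such that if $|w|\ge\varepsilon$ and $n\eta^2\ge C$, then
\[
|w-z-w\tau(A)|\le C(1+\rho)\kappa/\sqrt n,\qquad|1+w\,\E\um_n(z)|\le C\kappa/\sqrt n .
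\]
\end{lemma}

\begin{proof}
\emph{Second moments.} We claim that
\begin{equation}\label{eq:second}
\E\tau(G_1G_1^*)+\E\|G_1r\|^2+\E\|Gr\|^2\le C\kappa .
\end{equation}
For the first term, use \eqref{eq:kappa} and the bound $|\lambda-z|^{-2}\le4/x^2+(2/x)\lambda|\lambda-z|^{-2}$ for $\lambda\ge0$. The second term equals $\E\tau(\Sigma G_1G_1^*)$. By symmetry among the rows, the third equals $\E\tau(SGG^*)=\eta^{-1}\E\im\tau(zG)$. By \eqref{eq:rank}, this is within $|z|/(n\eta^2)$ of $\E\tau(S_1G_1G_1^*)\le\kappa/\gamma_-$.

\emph{The variance of $q$.} Put $N=r^\T G_1\Sigma G_1r$. Let $q_0=\tau(\Sigma G_1)$ and $N_0$ be the conditional means of $q$ and $N$ given $S_1$. By \eqref{eq:rank},
\[
\tau(\Sigma G)=q_0-\frac{N}{n(1+q)},\qquad\Big|\frac{N}{1+q}\Big|\le\frac{\gamma_+}{\eta}.
\]
By \eqref{eq:quad} and \eqref{eq:second}, $\E|q-q_0|^2\le C\kappa/n$ and $\E|N-N_0|^2\le C\kappa/(n\eta^2)$. Apply the Efron--Stein inequality with $Y_1=q_0-N_0/\{n(1+\mu)\}$, and note that $|1+\mu|\ge\varepsilon/|z|$:
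\[
\Var\tau(\Sigma G)\le\frac{1}{n|1+\mu|^2}\,\E\Big|N-N_0-(q-\mu)\frac{N}{1+q}\Big|^2\le\frac{C}{n\eta^2}\Big(\frac\kappa n+\Var q\Big).
\]
On the other hand,
\[
\Var q=\E|q-q_0|^2+\Var q_0\le C\kappa/n+2\Var\tau(\Sigma G)+C/(n\eta)^2 .
\]
When $n\eta^2$ is large, these two bounds give $\Var q_0\le\Var q\le C\kappa/n$.

\emph{The two equations.} For nonrandom $P$, let $\Delta(P)=\E[(q-\mu)\,r^\T GPr]$. Inequality \eqref{eq:quad} gives $\E\|Pr\|^4\le C\tau(PP^*)^2$. Apply Cauchy--Schwarz twice, the second time conditionally on $S_1$, and use \eqref{eq:quad} with $k=4$:
\begin{align*}
|\Delta(P)|^2&\le\E\|Gr\|^2\;\E\big[|q-\mu|^2\|Pr\|^2\big]\\
&\le C\kappa\,\tau(PP^*)\,\E\big[\tau(G_1G_1^*)/n+|q_0-\mu|^2\big]\le C\kappa^2\tau(PP^*)/n .
\end{align*}
We can also compute $\Delta(P)$ exactly. Write $q-\mu=(1+q)-(1+\mu)$, and use \eqref{eq:rank} and symmetry among the rows:
\[
\Delta(P)=\E\tau(G_1P\Sigma)-(1+\mu)\,\E\tau(SGP).
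\]
Since $\tau(SG)=1+z\um_n(z)$, we get $\Delta(\I)=-1-w\,\E\um_n(z)$, which proves the second assertion. Since $A\Sigma=\Sigma+wA$ and $SG=\I+zG$, we get
\[
z\Delta(A)=w-z-w\tau(A)+z\,\E\tau\{(G_1-G)wA\}.
\]
Here $\|wA\|=\|A\Sigma-\Sigma\|\le C/\eta$, because $\im w\ge\eta$. By \eqref{eq:rank} and \eqref{eq:second}, the last term has modulus at most $C\kappa/(n\eta)\le C\kappa/\sqrt n$. This proves the first assertion.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Choose $0<\varepsilon<\min(1,\gamma_-/2)$ with $\varepsilon(1+2\sup_nc_n)\le x/2$. Suppose that $|w|=\varepsilon$ for some $\eta\in[xh_n,1]$. Then $\|A\|\le2$, so $|w-z-w\tau(A)|\ge x/2$. But Lemma \ref{lem:row} bounds this quantity by $C/(\sqrt n\,h_n)$, which is impossible for large $n$. Now $w$ is continuous in $\eta$, and $|w|\ge1$ at $\eta=1$ by \eqref{eq:kappa}. Hence $|w|>\varepsilon$ on all of $[xh_n,1]$ for large $n$.

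Lemma \ref{lem:row} therefore applies at $z=z_n$. Call the corresponding value $w_n$, and note that $\kappa/\sqrt n=o(\im w_n)$. The first assertion of the lemma is \eqref{eq:approx}, so $w_n\to-1/\breve m_{\underline F}(x)$ by Lemma \ref{lem:stable}. The second then gives $\E\um_n(z_n)\to\breve m_{\underline F}(x)$. Finally, the Efron--Stein inequality and \eqref{eq:rank} give $\Var\um_n(z_n)=\Var\tau(G)\le1/(nx^2h_n^2)\to0$. This completes the proofs of Theorems \ref{thm:cons} and \ref{thm:large}.
\end{proof}

\end{document}
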